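\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\n}{\mathbf n}
\newcommand{\avg}[1]{\big\langle #1\big\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}

\title{Phase Separation and a Capillarity Law for Long State-Constrained Chemotherapy with Slow Diffusion and Weak Invasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lassounon, Belmiloudi and Haddou minimize tumour density plus an $L^p$ drug cost in a reaction--diffusion model with growth term $u-u^{\rho_1}$, a nonlinear boundary outflow, and a bound on $\|u(t)\|_{L^2}$ at all times. We ask where an optimal treatment keeps the tumour that this bound tolerates. We give an answer, in time average, for constant coefficients and bounds, positive initial density, an outflow exponent of at least $2$, $p\ge2$, a normalized dose cap of at least $p/(p-1)$, small diffusivity $\ep^2$, and horizons $T\gg|\log\ep|/\ep$. If $\rho_1\le3$, the optimal density becomes uniform. If $\rho_1>3$, and the drug price and the bound pass explicit thresholds, the tissue splits into a cleared zone and a residual tumour of bounded perimeter. If moreover the outflow coefficient is $\gamma\ep$ with $\gamma$ small, the residual tumour asymptotically solves the classical capillarity problem, and the optimal cost has a two-term expansion. For $\gamma>0$ the contact angle is acute: the optimal treatment favours contact between the tumour and the boundary through which it invades.
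\end{abstract}

\noindent\textbf{Keywords:} Optimal control; State constraints; Chemotherapy; Nonlinear boundary condition; Phase separation; Capillarity; Calibration.

\section{Introduction and Problem Statement}
\subsection{Motivation}

A chemotherapy that aims at containment accepts some tumour burden in exchange for lower toxicity. In a spatial model, the same burden can be spread thinly over the organ or concentrated in a part of it. These two arrangements need not cost the same amount of drug.

Lassounon, Belmiloudi and Haddou \cite{LBH} express containment by a constraint on the $L^2$ norm of the density. We take their model with constant coefficients. After a choice of units for density, time and dose, it reads
\begin{equation}\label{state}
\begin{cases}
\partial_tu-\ep^2\Delta u=u-u^{\rho_1}-\varphi u&\text{in }\mathcal Q:=(0,T)\times\Omega,\\
-\ep^2\partial_\n u=K_3u^{\rho_2}&\text{on }(0,T)\times\Gamma,\\
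u(0,\cdot)=u_0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $\Omega\subset\R^m$ is a bounded, smooth, connected open set with boundary $\Gamma$ and outer normal $\n$. The state $u$ is the tumour density, the control $\varphi$ is the drug concentration, and $K_3\ge0$ is the rate of invasion through $\Gamma$. The problem $(\mathbb P)$ is to minimize
\[
J(\varphi)=\int_{\mathcal Q}\Big(\frac12u^2+\frac\lambda p\varphi^p\Big)\dd x\dd t
\quad\text{subject to}\quad 0\le\varphi\le b,\qquad \|u(t)\|_{L^2(\Omega)}^2\le\zeta\ \text{ on }[0,T].
\]
Existence, first-order conditions and a penalty method are given in \cite{LBH}. Our question is: \emph{how does an optimal treatment distribute the burden $\zeta$ in space, and how does the boundary flux affect that choice?}

Heterogeneous optimal controls are known in other settings. Brock and Xepapadeas \cite{BX} found a Turing-type linear instability of optimality systems, and Pighin \cite{Pi} constructed semilinear tracking problems with several minimizers. For the maximization of a steady logistic population, optimal resources fragment as the diffusivity vanishes, with unbounded $BV$ norm \cite{MR,MNP}. In our problem the perimeter will stay bounded.

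The closest works concern sharp interfaces. Bressan, Chiri and Salehi \cite{BCS} pass from optimally controlled travelling fronts to the control of moving sets; see also \cite{BT}. Feldman, Kim and Palmer \cite{FKP} rewrite the cost of an Ising game on the torus as a double-well energy plus a total derivative, and prove convergence to a space-time perimeter. They ask whether their surface tension is attained by planar profiles. Capillarity limits of phase-field energies go back to Modica \cite{Mo}.

Problem $(\mathbb P)$ has a convex integrand, and its cost contains no gradient, interaction or boundary term. The two phases, the surface tension and the wetting energy must all be extracted from the state equation and the constraint. We know of no earlier result of this kind for a state-constrained parabolic problem. Under the assumptions (H1)--(H2) below, for small $\ep$, long horizons, and in time average, we prove the following.

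\begin{itemize}
\item \textbf{The threshold $\rho_1=3$.} For $\rho_1\le3$, optimal densities are asymptotically uniform. For $\rho_1>3$, they separate into two phases when $\lambda$ is above and $\zeta$ is below explicit thresholds. This holds for every $K_3\ge0$ (Theorem~\ref{thm:phase}).
\item \textbf{The shape of the residual tumour.} In the two-phase regime, with $K_3=\gamma\ep$ and $\gamma$ small, the tumour asymptotically minimizes a capillarity energy at fixed volume. This energy gives the second term of the optimal cost (Theorem~\ref{thm:cap}). Its two coefficients come from one-dimensional steady layers, so no pulsed or moving treatment does better at this order.
\item \textbf{Non-uniqueness.} In the same regime, on a ball in dimension $m\ge2$, there is a continuum of optimal controls (Corollary~\ref{cor}).
\end{itemize}

The lower bounds come from testing \eqref{state} with a decreasing function of the state. This device is related to Krotov's verification functions \cite{Kr} and to the Benguria--Depassier principle for front speeds \cite{BD}. The main work is to find a test function that loses nothing. We obtain it from a state--adjoint heteroclinic along which the adjoint decreases as the state increases.

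Section~\ref{sec:ass} fixes notation. Section~\ref{sec:layers} states the results on one-dimensional layers, which are proved in Appendix~\ref{app}. Section~\ref{sec:ocp} treats $(\mathbb P)$, Section~\ref{sec:appl} gives two applications, and Section~\ref{sec:concl} lists what remains open.

\subsection{Definitions and General Assumptions}\label{sec:ass}

Write $p'=p/(p-1)$. We always assume:

\smallskip
\noindent\textbf{(H1)} \emph{$\rho_1>1$, $\rho_2\ge2$, $p\ge2$, $\lambda>0$ and $b\ge p'$.}

\noindent\textbf{(H2)} \emph{$u_0\in H^1(\Omega)$, $0<\inf u_0\le u_0\le1$ and $\|u_0\|_{L^2}^2\le\zeta<|\Omega|$.}
\smallskip

For $0\le\varphi\le b$, standard theory gives a unique bounded nonnegative weak solution $u\in H^1(\mathcal Q)$ of \eqref{state}, and the comparison principle holds. Comparison with $1$, and with $ce^{-Ct}$ times a first Robin eigenfunction, gives $0<\inf_{\mathcal Q}u\le u\le1$. The control $\varphi\equiv b$ is feasible, since it makes $\|u(t)\|_{L^2}$ decrease. Hence the direct method gives an optimal control, as in \cite[Theorem 3.1]{LBH}.

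Set $k=\rho_1-1$ and
\begin{gather*}
g(u)=1-u^k,\qquad F(z)=\frac z2+\frac\lambda p\big(1-z^{k/2}\big)^p,\\
H(u,q)=uq\,g(u)-\frac{(uq)^{p'}}{p'},\qquad Q_0(u)=\frac{g(u)^{p-1}}u .
\end{gather*}
The dose $g(u)$ holds a uniform density $u$ at rest, at the running cost $F(u^2)$. For $0<u\le1$, the function $H(u,\cdot)$ is strictly concave, with maximum $g(u)^p/p$ at $Q_0(u)$. Moreover,
\begin{equation}\label{Q0}
-Q_0'(u)\ge g(u)^{p-1}u^{-2}\ge Q_0(u)^2 .
\end{equation}

When $\rho_1>3$, we define
\[
\kappa=\max_{0<u\le1}\frac{1-g(u)^p}{pu^2},
\]
denote by $u_*$ the maximizer (it is unique by Lemma~\ref{lem:W}), and put $g_*=g(u_*)$ and
\[
\ell(u,\varphi)=\kappa u^2+\frac{\varphi^p-1}p,\qquad W_0(u)=\ell(u,g(u)),\qquad W(u,q)=\kappa u^2-\frac1p+H(u,q).
\]
Thus $W_0=\max_qW$. The two-phase regime, assumed only where stated, is

\smallskip
\noindent\textbf{(H3)} \emph{$\rho_1>3$, $\ 2\lambda\kappa>1$ and $\ v:=\zeta/u_*^2<|\Omega|$.}
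\smallskip

We write $\avg f=T^{-1}\int_0^Tf\dd t$. The perimeter of $E$ relative to $\Omega$ is $\Per(E)$, and $\int_\Gamma\one_E$ refers to the $BV$ trace. We fix $d\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal to $\dist(\cdot,\Gamma)$ near $\Gamma$. The positive constants $c,C$ never depend on $\ep$, $T$ or $K_3$.

\section{Interface and Boundary Layers}\label{sec:layers}

In this section $\rho_1>3$. We study the one-dimensional steady state--adjoint system
\begin{equation}\label{ham}
u''=-W_q(u,q),\qquad q''=-W_u(u,q),
\end{equation}
along which $u'q'+W$ is constant. With $\omega=uq$ and $\phi=\omega^{1/(p-1)}$, we have
\begin{equation}\label{derW}
W_q=u(g-\phi),\qquad uW_u=2\kappa u^2-k\omega u^k+\omega(g-\phi).
\end{equation}
So the first equation of \eqref{ham} is the steady state equation with dose $\phi$. Along solutions with $u'q'+W=0$,
\begin{equation}\label{ellW}
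\ell(u,\phi)=W+qu''=2W+(qu')'.
\end{equation}

\begin{lemma}[The potential]\label{lem:W}
\leavevmode
\begin{enumerate}
\item[(a)] The point $u_*$ is unique and lies in $(0,1)$. We have $F''>0$ on $[u_*^2,1)$ and $W_0''(u_*)>0$. On $[0,1]$, $W_0(u)$ is comparable to $\dist(u,\{0,u_*\})^2$.
\item[(b)] At $X_*=(u_*,Q_0(u_*))$, both $W$ and $\nabla W$ vanish, the derivatives $W_{uu},W_{uq},W_{qq}$ are negative, and $W_{uq}^2>W_{uu}W_{qq}$.
\item[(c)] The set $\mathcal D=\{0<u<u_*,\ q>0,\ W>0\}$ is the region between two smooth graphs $q_-(u)<q_+(u)$ that meet at $X_*$. Both $W_u$ and $W_q$ are negative on the upper graph and positive on the lower one. On $\overline{\mathcal D}$,
\begin{equation}\label{lens}
c\le\phi\le p'-c,\qquad|\phi-g(u)|\le Cu(u_*-u).
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:W}. The next two results are proved in Appendices~\ref{app:wall} and~\ref{app:het}.

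\begin{proposition}[Boundary layer]\label{prop:wall}
For small $\gamma\ge0$, system \eqref{ham} has a solution $(U_\gamma,V_\gamma)$ on $[0,\infty)$ with
\begin{equation}\label{bc}
U_\gamma'(0)=\gamma U_\gamma(0)^{\rho_2},\qquad V_\gamma'(0)=\gamma\rho_2U_\gamma(0)^{\rho_2-1}V_\gamma(0),
\end{equation}
such that $(U_\gamma,V_\gamma)-X_*$ and its first two derivatives are $O(\gamma e^{-c\xi})$. With $\Phi_\gamma=(U_\gamma V_\gamma)^{1/(p-1)}$,
\begin{equation}\label{tau}
\tau_\gamma:=-\int_0^\infty\ell(U_\gamma,\Phi_\gamma)\dd\xi=\gamma U_\gamma(0)^{\rho_2}V_\gamma(0)-2\int_0^\infty W(U_\gamma,V_\gamma)\dd\xi .
\end{equation}
In particular, $\tau_\gamma=\gamma\,g_*^{p-1}u_*^{\rho_2-1}+O(\gamma^2)$.
\end{proposition}

\begin{theorem}[Monotone interface]\label{thm:het}
System \eqref{ham} has a solution $(U,V):\R\to\mathcal D$ with
\[
U'>0>V',\qquad U'V'=-W(U,V),\qquad U(-\infty)=0,
\]
which tends to $X_*$ exponentially, with its derivatives, at $+\infty$. Put $\Phi=(UV)^{1/(p-1)}$ and $\Xi=U^2(u_*-U)$. Then $\Xi\in L^1(\R)$, $|\xi|\,\Xi(\xi)\to0$ as $|\xi|\to\infty$, and
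\begin{equation}\label{tails}
U'\le CU^2,\qquad|\Phi-g(U)|+|\ell(U,\Phi)|\le C\,\Xi .
\end{equation}
Let $Q_1=V\circ U^{-1}$ on $(0,u_*)$ and $Q_1=Q_0$ on $[u_*,1]$. Then $Q_1$ is decreasing and locally Lipschitz on $(0,1]$, $W(u,Q_1(u))\ge0$, and
\begin{equation}\label{sigma}
\sigma:=\int_\R\ell(U,\Phi)\dd\xi=2\int_0^{u_*}\sqrt{|Q_1'(u)|\,W(u,Q_1(u))}\dd u>0 .
\end{equation}
\end{theorem}

We also need a test function adapted to the boundary layer. Fix $\eta>0$ such that $[u_*-2\eta,u_*+2\eta]\subset(2\eta,1)$ and $W_0''>0$ on this interval. Let $N=[u_*-\eta,u_*+\eta]$, and take $\chi\in C_c^\infty((u_*-2\eta,u_*+2\eta);[0,1])$ with $\chi=1$ on $N$. Define
\begin{gather*}
\beta=V_\gamma-Q_0(U_\gamma),\qquad Q^\gamma(\xi,u)=Q_0(u)+\beta(\xi)\chi(u),\\
L(\xi,u,r)=W(u,Q^\gamma)-r^2\partial_uQ^\gamma-r\,\partial_\xi Q^\gamma .
\end{gather*}
We have $|\beta|+|\beta'|\le C\gamma e^{-c\xi}$, while $Q_0$ and $|Q_0'|$ are bounded away from zero on the support of $\chi$. Hence, for small $\gamma$,
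\begin{equation}\label{coerc}
Q^\gamma\ge0,\qquad\partial_uQ^\gamma\le0,\qquad L\ge\tfrac12\big(W_0(u)+|Q_0'(u)|r^2\big)-C\gamma e^{-c\xi}.
\end{equation}

\begin{lemma}[Minimality of the boundary layer]\label{lem:wall}
There is $\gamma_0>0$ with the following property. Let $0\le\gamma\le\gamma_0$, $R\ge1$, and $j\in C^1([0,R];[\frac12,2])$ with $j(0)=1$. Then every $u\in H^1(0,R)$ with values in $(0,1]$ satisfies
\[
\int_0^RL(\xi,u,u')\,j\dd\xi-\gamma u(0)^{\rho_2}Q^\gamma(0,u(0))\ \ge\ -\tau_\gamma\one_{\{u([0,R])\subset N\}}-C\big(\|j'\|_\infty+R^{-1}\big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:min}. We shall decrease $\gamma_0$ finitely many times, in a way that depends only on $\rho_1,\rho_2,p$. In particular we require $0<\tau_\gamma<\sigma$ for $0<\gamma\le\gamma_0$.

\section{Optimal Control Problem}\label{sec:ocp}
\subsection{Problem Setting and Main Results}

The first theorem determines the number of phases, except at borderline values of $\lambda$ and $\zeta$.

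\begin{theorem}[Phase separation]\label{thm:phase}
Let $K_3\ge0$, let $\ep$ be small (independently of $K_3$ and $T$), and let $\ep T\ge|\log\ep|$. Let $\varphi$ be an optimal control and $u$ its state.
\begin{enumerate}
\item[(i)] Suppose that $\rho_1\le3$; or that $\rho_1>3$ and $2\lambda\kappa<1$; or that $\rho_1>3$, $2\lambda\kappa>1$ and $\zeta>u_*^2|\Omega|$. Then $F$ has a unique minimizer $z_0$ on $[0,\zeta/|\Omega|]$, and
\[
\avg{\|u(t)^2-z_0\|_{L^2}^2}\le C\ep .
\]
\item[(ii)] Suppose \textup{(H3)}. Then there are sets $E_t\subset\Omega$ such that
\[
\avg{\|u(t)-u_*\one_{E_t}\|_{L^2}^2}+\avg{(|E_t|-v)^2}\le C\ep,\qquad\avg{\Per(E_t)}\le C .
\]
\end{enumerate}
In both cases, $\avg{\|\varphi(t)-g(u(t))\|_{L^p}^p}\le C\ep$.
\end{theorem}

Under (H3), set $\nu=\lambda\kappa-\frac12>0$ and $e_0=\lambda|\Omega|/p-\nu\zeta$. For any functions $u,\varphi$ on $\Omega$,
\begin{equation}\label{split}
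\int_\Omega\Big(\frac{u^2}2+\frac\lambda p\varphi^p\Big)=e_0+\lambda\int_\Omega\ell(u,\varphi)+\nu\big(\zeta-\|u\|_{L^2}^2\big).
\end{equation}
The limit problem is the capillarity problem
\[
\mathcal C_\gamma(E)=\sigma\Per(E)-\tau_\gamma\int_\Gamma\one_E,\qquad I_\gamma=\inf\{\mathcal C_\gamma(E):\ |E|=v,\ \Per(E)<\infty\}.
\]
Let $\mathcal M_\gamma$ be its set of minimizers.

\begin{theorem}[Capillarity law]\label{thm:cap}
Assume \textup{(H3)} and fix $\gamma\in[0,\gamma_0]$. Let $\ep\to0$ with $K_3=\gamma\ep$ and $\ep T/|\log\ep|\to\infty$. Then
\begin{equation}\label{exp}
\min J=T\big(e_0+\lambda I_\gamma\,\ep+o(\ep)\big).
\end{equation}
Moreover $\mathcal M_\gamma\ne\emptyset$, and all optimal pairs $(u_\ep,\varphi_\ep)$ satisfy
\begin{equation}\label{conv}
\Big\langle\inf_{E\in\mathcal M_\gamma}\Big(\|u_\ep(t)-u_*\one_E\|_{L^2}+\|\varphi_\ep(t)-g_*\one_E-\one_{\Omega\setminus E}\|_{L^p}\Big)\Big\rangle\longrightarrow0 .
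\end{equation}
\end{theorem}

For $\gamma=0$, the limit sets solve the relative isoperimetric problem. For $\gamma>0$, Young's law \cite[Chapter 19]{Ma} says that a minimizer, where it is regular, meets $\Gamma$ at the interior angle $\arccos(\tau_\gamma/\sigma)<\pi/2$.

\subsection{Construction of Feasible Treatments}

\begin{lemma}\label{lem:comp}
Let $\bar u\in C^2(\overline\Omega)$ satisfy $c\ep\le\bar u\le1$, $\|\bar u\|_{L^2}^2\le\zeta$ and
\[
\bar\varphi:=g(\bar u)+\ep^2\Delta\bar u/\bar u\in[0,b]\ \text{ in }\Omega,\qquad-\ep^2\partial_\n\bar u\le K_3\bar u^{\rho_2}\ \text{ on }\Gamma .
\]
Then, for small $\ep$, $\ \min J\le T\int_\Omega(\frac12\bar u^2+\frac\lambda p\bar\varphi^p)+C|\log\ep|$.
\end{lemma}

\begin{proof}
Apply the dose $b$ up to time $t_1=|\log(c\ep)|/(b-1)$, and $\bar\varphi$ afterwards. Before $t_1$, the $L^2$ norm decreases and $u\le e^{-(b-1)t}$. Thus $u(t_1)\le\bar u$, and $u\le\bar u$ at later times by comparison. The control is therefore feasible, and its cost satisfies the bound.
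\end{proof}

\begin{proposition}\label{prop:upper}
Assume \textup{(H3)}, $0\le\gamma\le\gamma_0$ and $K_3\ge\gamma\ep$, and let $\alpha>0$. For small $\ep$ and all $T$,
\[
\min J\le T\big(e_0+\lambda(I_\gamma+\alpha)\ep\big)+C_\alpha|\log\ep| .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a smooth set.} Take $E$ with $|E|=v$ and $\mathcal C_\gamma(E)<I_\gamma+\alpha/2$. Smooth functions with zero normal derivative are dense in $W^{1,1}(\Omega)$ and in $C(\overline\Omega)$. Indeed, the normal derivative of a smooth function can be removed by a correction that is supported in $\{d<\delta\}$, has size $O(\delta)$ and has bounded gradient. Hence there are such functions $f_i$ with $f_i\to\one_E$ in $L^1$ and $\int|\nabla f_i|\to\Per(E)$.

By the coarea formula, Fatou's lemma and Sard's theorem, there is a common regular value $s\in(0,1)$ of the $f_i$ and $f_i|_\Gamma$ such that, along a subsequence, $\{f_i>s\}\to E$ with convergence of the perimeters. The traces then converge in $L^1(\Gamma)$ \cite[Theorem 3.88]{AFP}. We restore the volume $v$ by flowing, for times that tend to $0$, along a field in $C_c^\infty(\Omega;\R^m)$ whose divergence has nonzero integral over $E$.

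So we may assume that $E=\{\psi>0\}$, where $\psi\in C^\infty(\overline\Omega)$, $\partial_\n\psi=0$, and $\nabla\psi\ne0$ on $\{\psi=0\}$. Let $\theta>0$ be small. After multiplying $\psi$ by a positive smooth function with zero normal derivative, we can choose $h>0$ such that
\[
\big||\nabla\psi|^2-1\big|<\theta\ \text{ on }\{|\psi|\le3h\},\qquad\int_\Gamma\one_{\{0<\psi\le3h\}}<\theta .
\]

\emph{Step 2: the competitor.} Let $a\in[0,1]$ be a smooth function of $\psi$, equal to $0$ for $\psi\le h$ and to $1$ for $\psi\ge2h$. For $|s|\le h/2$ put
\[
\bar u=(1-a)\,U\Big(\frac{\psi-s}\ep\Big)+a\,U_\gamma\Big(\frac d\ep\Big).
\]
For fixed $s$, we have $\|\bar u\|_{L^2}^2\to u_*^2|\{\psi>s\}|$. This limit is strictly decreasing near $s=0$, where it equals $\zeta$. So there is $s=s_\ep\to0$ with $\|\bar u\|_{L^2}^2=\zeta$. The inequality $U'\le CU^2$ gives $U(\xi)\ge c/(1+|\xi|)$, and hence $c\ep\le\bar u\le1$.

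On $\Gamma$ we have $-\ep\partial_\n\bar u=a\gamma U_\gamma(0)^{\rho_2}$. Where $a>0$, and for small $\gamma_0$ and $\ep$, we have $U((\psi-s)/\ep)\ge(1-1/\rho_2)U_\gamma(0)$. Bernoulli's inequality then gives
\[
\bar u^{\rho_2}\ge\Big(1-\frac{1-a}{\rho_2}\Big)^{\rho_2}U_\gamma(0)^{\rho_2}\ge a\,U_\gamma(0)^{\rho_2}.
\]
This proves the boundary inequality required in Lemma~\ref{lem:comp}.

\emph{Step 3: the region $\{\psi\le h\}$.} With the profiles evaluated at $(\psi-s_\ep)/\ep$,
\[
\bar\varphi=\Phi+(|\nabla\psi|^2-1)(\Phi-g(U))+\ep\,\Delta\psi\,U'/U .
\]
By \eqref{tails}, $|\bar\varphi-\Phi|\le C\theta+o(1)$ uniformly. Thus $\bar\varphi\in[0,b]$ by \eqref{lens}, and $\ell(\bar u,\bar\varphi)=\ell(U,\Phi)+O(|\bar\varphi-\Phi|)$.

The function $U'/U$ is bounded and vanishes at $\pm\infty$, so the last term of $\bar\varphi$ contributes $o(\ep)$ to the integral of $\ell$. The other terms contribute $o(\ep)$ on $\{\psi<-h\}$, because $|\xi|\Xi\to0$. On $\{|\psi|\le h\}$, the coarea formula with \eqref{tails} and \eqref{sigma} applies. Altogether,
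\[
\limsup_{\ep\to0}\frac1\ep\int_{\{\psi\le h\}}\ell(\bar u,\bar\varphi)\le(\sigma+C\theta)\Per(E).
\]

\emph{Step 4: the region $\{\psi>h\}$.} Up to exponentially small terms,
\[
\bar u=u_*+a\big(U_\gamma(d/\ep)-u_*\big),\qquad\ep^2\Delta\bar u=a\,U_\gamma''(d/\ep)+O(\ep e^{-cd/\ep}).
\]
Hence $\bar\varphi=g_*+O(\gamma)+o(1)\in[0,b]$. Recall that $\ell(u_*,g_*)=0$. Up to an error whose integral is $o(\ep)$, the function $\ell(\bar u,\bar\varphi)$ is bounded in absolute value by $Ce^{-cd/\ep}$, and it equals $\ell(U_\gamma,\Phi_\gamma)(d/\ep)$ where $a=1$. Integration along the normals gives
\[
\limsup_{\ep\to0}\frac1\ep\int_{\{\psi>h\}}\ell(\bar u,\bar\varphi)\le-\tau_\gamma\int_\Gamma\one_E+C\theta .
\]
The constants multiplying $\theta$ in Steps 3 and 4 do not depend on $\theta$ or $h$. We take $\theta$ small and conclude by Lemma~\ref{lem:comp} and \eqref{split}.
\end{proof}

\subsection{Calibrations and the Threshold Exponent}

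A \emph{calibration} is a function $Q(x,u)\ge0$ that is a finite sum of products of a Lipschitz function of $x$ and a locally Lipschitz function of $u\in(0,1]$. Put
\[
\mathcal A_Q(u)=\int_\Omega\Big(H(u,Q(x,u))-\ep^2\nabla u\cdot\nabla[Q(x,u)]\Big)-K_3\int_\Gamma u^{\rho_2}Q(x,u),
\]
and let $\mathcal R(\varphi,\omega)=\varphi^p/p+\omega^{p'}/p'-\varphi\omega\ge0$.

\begin{lemma}\label{lem:cal}
For every calibration $Q$ and every control $0\le\varphi\le b$ with state $u$,
\[
\frac1p\int_{\mathcal Q}\varphi^p\ge\int_0^T\mathcal A_Q(u(t))\dd t+\int_{\mathcal Q}\mathcal R(\varphi,uQ)-\int_\Omega\int_{u_0(x)}^1Q(x,s)\dd s\dd x .
\]
\end{lemma}

\begin{proof}
Let $S(x,u)=\int_u^1Q(x,s)\dd s$. Since $u$ is bounded away from zero, we can test \eqref{state} with $Q(x,u)$. This gives
\[
\int_\Omega\varphi uQ=\frac{\mathrm d}{\mathrm dt}\int_\Omega S(x,u)+\int_\Omega\big(uQ\,g(u)-\ep^2\nabla u\cdot\nabla[Q(x,u)]\big)-K_3\int_\Gamma u^{\rho_2}Q .
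\]
Insert this in $\varphi^p/p=\varphi uQ-(uQ)^{p'}/p'+\mathcal R(\varphi,uQ)$, integrate in time, and use $S(x,u(T))\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
\emph{Step 1: a lower bound.} Take $Q=\vartheta^2Q_0(u)$ with $\vartheta=\min(1,d/\ep)$. The boundary term vanishes. On $\{d<\ep\}$ we have $H\ge0$, and by \eqref{Q0},
\[
-\ep^2\nabla u\cdot\nabla[Q]=\ep^2\big(\vartheta^2|Q_0'||\nabla u|^2-2\vartheta Q_0\nabla\vartheta\cdot\nabla u\big)\ge-\ep^2|\nabla\vartheta|^2=-1 .
\]
On $\{d>\ep\}$ we have $H=g^p/p$, and $\mathcal R(\varphi,g^{p-1})\ge c|\varphi-g|^p$ because $p\ge2$. Since $|\{d<\ep\}|\le C\ep$ and $\ep T\ge1$, Lemma~\ref{lem:cal} gives
\begin{equation}\label{low}
\frac{J(\varphi)}T\ge\Big\langle\int_\Omega\big(F(u^2)+c|\varphi-g(u)|^p\big)+\lambda\ep^2\int_{\{d>\ep\}}|Q_0'(u)||\nabla u|^2\Big\rangle-C\ep .
\end{equation}

\emph{Step 2: case (i).} We claim that $z_0$ is unique and that, with $\nu_0=\max(0,-F'(z_0))$,
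\begin{equation}\label{supp}
F(z)\ge F(z_0)-\nu_0(z-z_0)+c(z-z_0)^2\qquad\text{on }[0,1].
\end{equation}
If $k\le2$, then $F''>0$ on $(0,1)$ by \eqref{f2} below. Either $z_0>0$, or $k=2$ and $F''(0)>0$. The claim follows.

If $k>2$, then $F(z)=F(0)+(\frac12-\lambda\kappa)z+\lambda W_0(\sqrt z)$. For $2\lambda\kappa<1$, this proves the claim with $z_0=0$. In the remaining case it shows that $z_0>u_*^2$, and we know that $F''>0$ on $[u_*^2,1)$. On $[0,u_*^2]$, the tangent to $F$ at $z_0$ lies strictly below the tangent at $u_*^2$, which lies below $F$. This proves the claim.

We have $\nu_0=0$ unless $z_0|\Omega|=\zeta$. Hence \eqref{supp} and the state constraint give
\[
\int_\Omega F(u^2)\ge|\Omega|F(z_0)+c\|u^2-z_0\|_{L^2}^2 .
\]
Lemma~\ref{lem:comp} with $\bar u\equiv\max(\sqrt{z_0},\ep)$ gives $\min J\le T(|\Omega|F(z_0)+C\ep)$. Comparison with \eqref{low} proves the estimates.

\emph{Step 3: case (ii).} Proposition~\ref{prop:upper} with $\gamma=0$ gives $\min J\le T(e_0+C\ep)$ for all $K_3\ge0$. By \eqref{low}, and \eqref{split} applied to $(u,g(u))$,
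\[
\Big\langle\int_\Omega\big(W_0(u)+|\varphi-g(u)|^p\big)+\big(\zeta-\|u\|_{L^2}^2\big)+\ep^2\int_{\{d>\ep\}}|Q_0'(u)||\nabla u|^2\Big\rangle\le C\ep .
\]
Where $u_*/3<u<2u_*/3$, we have $W_0+\ep^2|Q_0'||\nabla u|^2\ge c\ep|\nabla u|$. By the coarea formula, there is a level $s$ in this range such that $E_t=\{u(t)>s\}\cap\{d>\ep\}$ satisfies $\avg{\Per(E_t)}\le C$. Lemma~\ref{lem:W}(a) gives $|u-u_*\one_{\{u>s\}}|^2\le CW_0(u)$. Finally,
\[
(|E_t|-v)^2\le C\|u(t)-u_*\one_{E_t}\|_{L^2}^2+C\big(\zeta-\|u(t)\|_{L^2}^2\big).
\]
The estimates follow.
\end{proof}

\subsection{The Capillarity Limit}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Let $m_\ep=(T^{-1}\min J-e_0)/(\lambda\ep)$. Proposition~\ref{prop:upper} gives $\limsup m_\ep\le I_\gamma$.

\emph{Step 1: the calibration.} Fix a small $\delta>0$. Let $\vartheta\in C^1(\overline\Omega;[0,1])$ equal $1$ on $\{d\le\delta\}$ and $0$ on $\{d\ge2\delta\}$. Set
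\[
Q(x,u)=\vartheta^2Q^\gamma(d/\ep,u)+(1-\vartheta^2)Q_1(u).
\]
By Lemma~\ref{lem:cal}, \eqref{split} and the state constraint, $m_\ep\ge\avg{\mathcal E_\ep(u_\ep(t))}-C/(\ep T)$, where
\[
\mathcal E_\ep(u)=\frac1\ep\int_\Omega\Big(W(u,Q)-\ep^2\nabla u\cdot\nabla[Q(x,u)]\Big)-\gamma\int_\Gamma u^{\rho_2}Q .
\]
We bound the contributions of three zones from below.

On $\{d>2\delta\}$ we use the Modica--Mortola inequality
\[
W(u,Q_1)+\ep^2|Q_1'||\nabla u|^2\ge\ep|\nabla\Psi(u)|,\qquad\Psi(u):=2\int_0^{\min(u,u_*)}\sqrt{|Q_1'(s)|\,W(s,Q_1(s))}\dd s .
\]
The function $\Psi$ is continuous on $[0,1]$, with $\Psi(0)=0$ and $\Psi(u_*)=\sigma$.

On $\{\delta<d<2\delta\}$ we use the concavity of $W$ in $q$, the signs $W(u,Q_1)\ge0$ and $Q_1'\le0$, and \eqref{coerc} with $r=\pm\ep|\nabla u|$. The integrand is at least
\[
\tfrac12\ep^2\vartheta^2|Q_0'||\nabla u|^2-Ce^{-c\delta/\ep}-2\ep^2\vartheta|\nabla\vartheta|\,|Q^\gamma-Q_1|\,|\nabla u| .
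\]
The difference $Q^\gamma-Q_1$ is $O(1/u)$ and vanishes for $u\ge u_*+2\eta$. So \eqref{Q0} gives $|Q^\gamma-Q_1|^2\le C|Q_0'|$, and the integrand is at least $-C_\delta\ep^2$.

On $\{d<\delta\}$ write $x=y-\ep\xi\n(y)$, with $y\in\Gamma$ and $0<\xi<R=\delta/\ep$. Then $\mathrm dx=\ep j\dd\xi\dd y$, where $j(0)=1$, $\frac12\le j\le2$ and $|j'|\le C\ep$. Since $\partial_uQ^\gamma\le0$, we may drop the tangential gradient, and the integrand becomes $L(\xi,u,\partial_\xi u)$. We apply Lemma~\ref{lem:wall} on almost every normal segment. The indicator in that lemma is at most the mean of $\chi(u)$ over the segment.

Summing the three zones, we obtain $\mathcal E_\ep(u)\ge\mathcal B_\delta(u)-C_\delta\ep$, where
\[
\mathcal B_\delta(u)=|D\Psi(u)|(\{d>2\delta\})-\frac{\tau_\gamma}\delta\int_\Gamma\int_0^\delta\chi\big(u(y-s\n(y))\big)\dd s\dd y .
\]
This functional does not depend on $\ep$. It is lower semicontinuous on $\mathcal X=\{u\in L^2(\Omega):0\le u\le1\}$, and it is at least $-\tau_\gamma|\Gamma|$.

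\emph{Step 2: passage to the limit.} Take any sequence $\ep\to0$, and regard $t$ as a uniform random variable on $(0,T)$. Let $E_t$ be the sets of Theorem~\ref{thm:phase}(ii). The laws of $u_*\one_{E_t}$ on $\mathcal X$ are tight, by Markov's inequality and the compactness of sets of bounded perimeter. A subsequence converges weakly to a probability measure $\mu$.

By Theorem~\ref{thm:phase}(ii), the laws of $u_\ep(t)$ converge to the same $\mu$, and $\mu$ is carried by the functions $u_*\one_E$ with $|E|=v$ and $\Per(E)<\infty$. Step 1 and the portmanteau theorem give $\int\mathcal B_\delta\dd\mu\le\liminf m_\ep$. As $\delta\to0$, the trace theorem in $BV$ gives $\mathcal B_\delta(u_*\one_E)\to\mathcal C_\gamma(E)$. By Fatou's lemma,
\[
I_\gamma\le\int\mathcal C_\gamma(E)\dd\mu\le\liminf m_\ep\le\limsup m_\ep\le I_\gamma .
\]
The sequence was arbitrary, so \eqref{exp} holds. Moreover $\mu$ is carried by $\{u_*\one_E:E\in\mathcal M_\gamma\}$. The distance to this set is bounded and continuous on $\mathcal X$, so its time average along $u_\ep$ tends to $0$. Finally, $g$ is Lipschitz and $\avg{\|\varphi_\ep-g(u_\ep)\|_{L^p}^p}\le C\ep$. This gives \eqref{conv}.
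\end{proof}

\section{Applications}\label{sec:appl}
\subsection{Non-uniqueness of Optimal Treatments}

It is remarked without proof in \cite[Remark 4.1]{LBH} that optimal controls are not unique. Theorem~\ref{thm:cap} provides examples.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:cap}, let $\Omega$ be a ball with $m\ge2$, and let $u_0$ be radial. If $\gamma\ge0$ is small enough, then for all small $\ep$ no optimal control is radial, and there is a continuum of optimal controls.
\end{corollary}

\begin{proof}
Let $v_0=\min(v,|\Omega|-v)$, and let $P_0$ be the perimeter of a Euclidean ball of volume $v_0$. If $E$ is radial, of finite perimeter and of volume $v$, then $E$ or its complement is compactly contained in $\Omega$, up to a null set. The isoperimetric inequality gives $\Per(E)\ge P_0$.

Now take $y\in\Gamma$ and $A=\Omega\cap B_r(y)$ with $|A|=v_0$. The set $A$ contains the cone with vertex $y$ over $\Omega\cap\partial B_r(y)$, whose solid angle $\alpha$ is at most half that of the sphere. From $\Per(A)=\alpha r^{m-1}$ and $v_0\ge\alpha r^m/m$, we get $\Per(A)\le2^{-1/m}P_0$. Either $A$ or its complement has volume $v$. Hence $\mathcal M_\gamma$ contains no radial set once $\tau_\gamma|\Gamma|<\sigma(1-2^{-1/m})P_0$.

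If radial optimal controls existed along a sequence $\ep\to0$, the measure $\mu$ in the proof of Theorem~\ref{thm:cap} would be carried by radial minimizers. This is impossible. So the $SO(m)$-orbit of any optimal control is a connected set of optimal controls with more than one element.
\end{proof}

\subsection{Explicit Thresholds for a Quadratic Drug Cost}

For $p=2$ and $\rho_1>3$, we maximize $u^{k-2}-\frac12u^{2k-2}$ and find
\[
u_*^{\rho_1-1}=\frac{\rho_1-3}{\rho_1-2},\qquad g_*=\frac1{\rho_1-2},\qquad\kappa=\frac{1-g_*^2}{2u_*^2}.
\]
Take $\rho_1=5$ and $\rho_2=2$. Then (H3) reads
\[
\lambda>\tfrac12(3/2)^{3/2}\approx0.92,\qquad\zeta<\sqrt{2/3}\,|\Omega| .
\]
The residual tumour has density $u_*=(2/3)^{1/4}\approx0.90$ and receives the dose $1/3$, while the cleared zone receives the dose $1$. The wetting coefficient is $\tau_\gamma=\gamma u_*/3+O(\gamma^2)$. A smaller $\zeta$ shrinks the tumour without changing its limiting density.

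The control analysis of \cite{LBH} uses $\rho_2=2$, for which its condition $\rho_1+1\ge2\rho_2$ becomes $\rho_1\ge3$. Thus, for constant coefficients, every exponent in that range except the endpoint allows phase separation. The simulations of \cite{LBH}, which have variable coefficients, use the endpoint $\rho_1=3$.

\section{Conclusion and Perspectives}\label{sec:concl}

For slow diffusion and long treatments, an $L^2$ bound on the tumour acts differently on the two sides of $\rho_1=3$. Above this value and under (H3), the optimal treatment lets crowding restrain a dense tumour on part of the organ, and gives the higher dose where the tumour is nearly absent. For weak invasion, the tumour takes the shape of a liquid drop that wets the boundary. Cells that leave through $\Gamma$ are counted neither in the cost nor in the constraint, so invasion lowers the optimal cost. This suggests adding a price for the outflow when the model is used to design protocols.

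We have identified the shape only for $K_3=\gamma\ep$ with $\gamma$ small. For larger $K_3$, Theorem~\ref{thm:phase} gives the two phases and bounds the perimeter, but the contact angle is unknown. The assumption $b\ge p'$ keeps the dose cap inactive inside the interface, and a lower cap needs a different analysis. Variable coefficients, time-dependent thresholds and shorter horizons are also not covered.

\appendix
\section{Proofs of the Results of Section \ref{sec:layers}}\label{app}

\subsection{Proof of Lemma \ref{lem:W}}\label{app:W}

(a) Let $f(z)=(1-z^{k/2})^p$ and $y=z^{k/2}$. For every $k>0$,
\begin{equation}\label{f2}
f''(z)=\frac{kp}4(1-y)^{p-2}z^{k/2-2}\big[k(p-1)y-(k-2)(1-y)\big].
\end{equation}
For $k>2$, this changes sign once in $(0,1)$, from negative to positive. The derivative of $(1-f)/z$ is $-G/z^2$, where $G=zf'+1-f$. We have $G(0)=0$, $G(1)=1$ and $G'=zf''$. So $G$ has exactly one zero $u_*^2$ in $(0,1)$, and it lies beyond the inflection point. The assertions follow, because $W_0(u)=\kappa u^2-(1-f(u^2))/p$ and $W_0\sim\kappa u^2$ at $0$.

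(b) At $X_*$ we have $\phi=g_*$, $W=W_0=0$, $W_q=0$ and $W_u=W_0'=0$. By \eqref{derW}, $2\kappa u^2=k\omega u^k$ there. Differentiation then gives
\[
q^2W_{qq}=-\frac{\omega\phi}{p-1},\qquad W_{uq}=-ku^k-\frac\phi{p-1},\qquad u^2W_{uu}=-k^2\omega u^k-\frac{\omega\phi}{p-1}.
\]
The last inequality of (b) follows from $0<W_0''=W_{uu}-W_{uq}^2/W_{qq}$.

(c) For $0<u\le u_*$ we have $\kappa u^2-1/p\le-g_*^p/p$. For $u<u_*$, the strictly concave function $W(u,\cdot)$ is therefore negative at $0$ and at infinity, and its maximum $W_0(u)$ is positive. It has two simple zeros $q_\pm(u)$, with the stated signs of $W_q$.

On $\overline{\mathcal D}$, the inequality $W\ge0$ implies $\phi^{p-1}(1-\phi/p')\ge g_*^p/p$. This is the first part of \eqref{lens}. The second part follows from (a) and
\[
c(\phi-g)^2\le\mathcal R(g,\omega)=W_0-W\le W_0 .
\]

We next show that $W_u\ne0$ on the two graphs. By \eqref{derW}, the equation $2W=uW_u$, that is $\partial_u(W/u^2)=0$, is equivalent to
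\begin{equation}\label{Y}
(k-1)u^k=Y(\phi):=\frac2p\phi^{1-p}+\Big(1-\frac2p\Big)\phi-1 .
\end{equation}
The function $Y$ is strictly convex, with $Y(1)=0$, $Y'(1)=-1$ and
\[
Y(p')=\frac{2(1-1/p)^p-1}{p-1}<0 .
\]
So $Y$ decreases on $(0,1]$ and is nonpositive on $[1,p']$. The point $X_*$ satisfies \eqref{Y}, hence $Y(g_*)=(k-1)(1-g_*)$. By strict convexity,
\begin{equation}\label{chord}
Y(\phi)<(k-1)(1-\phi)\qquad\text{for }g_*<\phi<1 .
\end{equation}
Suppose that $W=W_u=0$ at a point with $0<u<u_*$. This point satisfies \eqref{Y} and $\phi<p'$, so $g_*<\phi<1$. It therefore lies on the curve
\[
u(\phi)=\big(Y(\phi)/(k-1)\big)^{1/k},\qquad q(\phi)=\phi^{p-1}/u(\phi),\qquad g_*\le\phi<1,
\]
which starts at $X_*$. Along this curve, $q$ increases strictly and $\partial_u(W/u^2)=0$. Also $\partial_q(W/u^2)=(g-\phi)/u>0$ for $\phi>g_*$, by \eqref{chord}. Hence $W/u^2$ increases strictly from $0$, a contradiction.

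Thus $q_\pm'=-W_u/W_q$ never vanishes. By \eqref{lens}, $q_\pm\ge c/u\to\infty$ as $u\to0$, so $q_\pm'<0$. This means that $W_u$ has the sign of $W_q$.\qed

\subsection{Proof of Proposition \ref{prop:wall}}\label{app:wall}

The linearization of \eqref{ham} at $X_*$ is $X''=MX$, where
\[
M=-\begin{pmatrix}W_{uq}&W_{qq}\\W_{uu}&W_{uq}\end{pmatrix}.
\]
By Lemma~\ref{lem:W}(b), its eigenvalues $-W_{uq}\pm\sqrt{W_{uu}W_{qq}}$ are positive and distinct, and its eigenvectors are $(1,\pm\sqrt{W_{uu}/W_{qq}})$. So $(X_*,0)$ is a hyperbolic equilibrium. Its local stable manifold is a smooth graph $X'=\mathcal S(X)$, with $D\mathcal S(X_*)=-M^{1/2}$ invertible.

The implicit function theorem solves
\[
\mathcal S(u,q)=\gamma\big(u^{\rho_2},\rho_2u^{\rho_2-1}q\big)
\]
with $(u,q)=X_*+O(\gamma)$. The orbit starting there satisfies \eqref{bc} and the decay estimates, and $u'q'+W=0$ along it. Integration of \eqref{ellW} gives \eqref{tau}. The expansion of $\tau_\gamma$ follows because $W$ and $\nabla W$ vanish at $X_*$.\qed

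\subsection{Proof of Theorem \ref{thm:het}}\label{app:het}

We use a shooting argument of Wa\.zewski type. All solutions considered satisfy $u'q'=-W$. While such a solution stays in $\mathcal D$, the signs $u'>0>q'$ are preserved.

\emph{Step 1: exits are transversal.} Suppose that a solution with these signs reaches $\partial\mathcal D$ for the first time. Then $u'q'=0$ at that time. We use Lemma~\ref{lem:W}.
\begin{itemize}
\item On the upper graph, $u''>0$. So $u'\ne0$, since otherwise $u'$ would be negative just before. Hence $q'=0$ and $\frac{\mathrm d}{\mathrm d\xi}W=W_uu'<0$.
\item On the lower graph, $q''<0$. So $q'\ne0$, $u'=0$ and $\frac{\mathrm d}{\mathrm d\xi}W=W_qq'<0$.
\item The point $X_*$ cannot be reached. The velocity there would be nonzero, by uniqueness. Then $W$ and its first derivative along the orbit would vanish, while its second derivative $W_{uu}u'^2+W_{qq}q'^2$ would be negative. This contradicts $W>0$ at earlier times.
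\end{itemize}

\emph{Step 2: half-orbits.} Fix $0<\delta<u_*/2$. For $s\in(0,1]$ take the initial data
\[
u=\delta,\qquad q=(1-s)q_-(\delta)+sq_+(\delta),\qquad u'=s\delta^2,\qquad q'=-\frac{W(\delta,q)}{s\delta^2}.
\]
They extend continuously to $s=0$, where $u'=0>q'$. The orbit leaves $\overline{\mathcal D}$ at once and transversally, through the lower graph if $s=0$ and through the upper graph if $s=1$. By Step 1, the parameters for which the first exit is through the lower graph, and those for which it is through the upper graph, form two disjoint, nonempty, relatively open subsets of $[0,1]$. So some orbit stays in $\mathcal D$ for all $\xi\ge0$.

This orbit is monotone and bounded, so it converges. Its acceleration converges too, and therefore its acceleration and velocity both tend to $0$. The limit point satisfies $W=W_q=0$, so it is $X_*$.

By \eqref{lens}, $|u''|\le Cu^2$. Hence
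\begin{equation}\label{u32}
u'^2\le\delta^4+Cu^3\le Cu^3,
\end{equation}
with $C$ independent of $\delta$.

\emph{Step 3: the entire orbit.} Translate each half-orbit so that $u(0)=u_*/2$. By \eqref{u32}, $u(\xi)\ge c(1+|\xi|)^{-2}$, and the initial times tend to $-\infty$ as $\delta\to0$. By \eqref{lens} and \eqref{ham}, positions and accelerations are locally bounded. A subsequence converges in $C^2_{\rm loc}$ to a solution $(U,V):\R\to\overline{\mathcal D}$, with $U'\ge0\ge V'$ and \eqref{u32}.

Suppose that $W(U,V)=0$ at some time. Then $U'$ or $V'$ vanishes there and has an extremum, so $W_q=0$ or $W_u=0$. By Lemma~\ref{lem:W}(c), the point is $X_*$. There $U$ is maximal and $V$ is minimal, so the velocity vanishes and the solution is constant. This contradicts $U(0)=u_*/2$.

Hence the orbit lies in $\mathcal D$, and $U'>0>V'$. As in Step 2, any limit point with $u>0$ is $X_*$. Thus $U(-\infty)=0$, and the orbit tends to $X_*$ at $+\infty$ along the stable manifold of Appendix~\ref{app:wall}. On that manifold, $X_*$ is a node with distinct eigenvalues, so the direction of the velocity converges to an eigenvector of $M$. Therefore $V'/U'$ has a finite limit, and $Q_1$ is Lipschitz near $u_*$.

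\emph{Step 4: the tail at $-\infty$.} Let $\omega=UV$, which tends to $1$ at $-\infty$ by \eqref{lens}. From \eqref{ham}, \eqref{derW}, $k>2$ and $0<W\le CU^2$, we get
\[
\omega''=2\omega(\Phi-g)-2W-2\kappa U^2+k\omega U^k=A(\xi)(\omega-1)+O(U^2),\qquad c\le A\le C .
\]
Also $(U^2)''=O(U^3)$. On a half-line $(-\infty,-\xi_0]$, a large multiple of $U^2$ is therefore a barrier for $\pm(\omega-1)$. The maximum principle gives $|\omega-1|\le CU^2$. Together with \eqref{lens}, this yields $|\Phi-g(U)|\le C\Xi$. It follows that $|U''|\le CU^3$ and $U'\le CU^2$. Since $\ell(U,\Phi)=W_0(U)+(\Phi^p-g^p)/p$, we obtain \eqref{tails}.

Next,
\[
\big(\omega'-2\omega U'/U\big)'=UV''-VU''=-2\kappa U^2+k\omega U^k .
\]
The function in brackets is bounded, because $\omega$, $\omega''$ and $U'/U$ are bounded. Since $k>2$, it follows that $U^2\in L^1(-\infty,0)$. As $U$ is monotone, $|\xi|U^2\to0$ at $-\infty$. This proves the assertions about $\Xi$.

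Finally, $VU'=\omega U'/U$ vanishes at $\pm\infty$, so \eqref{ellW} gives $\int_\R\ell=2\int_\R W>0$. Since $|Q_1'(U)|=W/U'^2$, the change of variable $u=U(\xi)$ gives \eqref{sigma}.\qed

\subsection{Proof of Lemma \ref{lem:wall}}\label{app:min}

Write $B(s)=\gamma s^{\rho_2}Q^\gamma(0,s)$, and denote by $\mathcal I$ the left-hand side of the inequality. There are three cases.

\emph{Case 1: $u\le\eta$ on $[0,R]$.} Here $Q^\gamma=Q_0$, so
\[
L\ge c\big(u^2+u'^2/u^2\big)\ge c\big(u^2+|u'|\big).
\]
Since $\rho_2\ge2$, we have $B(u(0))\le\gamma u(0)\le\gamma\min u+\gamma\int_0^R|u'|$. For small $\gamma$,
\[
\mathcal I\ge cR(\min u)^2-\gamma\min u\ge-C/R .
\]

\emph{Case 2: $u([0,R])\subset N$.} Let $w=u-U_\gamma$. For small $\gamma$, the values of $U_\gamma$ also lie in $N$. On $N$ we have
\[
L=W(u,Q_0(u)+\beta)-Q_0'(u)r^2-\beta'r .
\]
Put $\varpi=L_r(\xi,U_\gamma,U_\gamma')=-Q_0'(U_\gamma)U_\gamma'-V_\gamma'$. By \eqref{ham} and \eqref{bc},
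\[
\varpi'=W_u+Q_0'W_q-Q_0''U_\gamma'^2=L_u(\xi,U_\gamma,U_\gamma'),\qquad B'(U_\gamma(0))=-\varpi(0).
\]
On $N$, the first term of $L$ has second $u$-derivative $W_0''+O(\gamma)\ge c$. Moreover $-Q_0'\ge c$ and $U_\gamma'=O(\gamma)$. Expanding $r^2=(U_\gamma'+w')^2$ exactly, we obtain for small $\gamma$
\begin{align*}
L(\xi,u,u')&\ge L(\xi,U_\gamma,U_\gamma')+(\varpi w)'+c(w^2+w'^2),\\
B(u(0))&\le B(U_\gamma(0))-\varpi(0)w(0)+C\gamma w(0)^2 .
\end{align*}
Multiply the first line by $j$, integrate by parts, and subtract the second line. The terms $\varpi(0)w(0)$ cancel. The term $C\gamma w(0)^2$ is absorbed by $c\|w\|_{H^1(0,1)}^2$. Both $\varpi$ and $L(\xi,U_\gamma,U_\gamma')=2W(U_\gamma,V_\gamma)$ are $O(e^{-c\xi})$. Hence, by \eqref{tau},
\[
\mathcal I\ge-\tau_\gamma-C\big(\|j'\|_\infty+e^{-cR}\big).
\]

\emph{Case 3: neither of the above.} By continuity, $u$ takes a value at distance greater than $\eta$ from $\{0,u_*\}$. Either $u$ stays at distance at least $\eta/2$ from this set, or it crosses one of the intervals $[\frac\eta2,\eta]$, $[u_*-\eta,u_*-\frac\eta2]$, $[u_*+\frac\eta2,u_*+\eta]$. In both events,
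\[
\int_0^R\big(W_0(u)+|Q_0'(u)|u'^2\big)\dd\xi\ge c,
\]
by $R\ge1$ in the first and by the arithmetic--geometric mean inequality in the second. Since $B\le C\gamma$, \eqref{coerc} gives $\mathcal I\ge c-C\gamma\ge0$ for small $\gamma$.\qed

\end{document}
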